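# Linear systems having a binary solution: a strongly polynomial algorithm in nearly the time of Gaussian elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a system $Ax=b$, $\mathbf 0\le x\le\mathbf 1$, with $m$ independent equations, $n$ variables and integer coefficients, together with a linear objective. We give a deterministic strongly polynomial algorithm which, in $O(nm^2\log^{12}n)$ arithmetic operations, either finds a possibly fractional solution at least as good as every 0,1-solution, or establishes that no 0,1-solution exists. With recent bounds for rectangular matrix multiplication, a randomized version that never errs needs $O(n^{2.311})$ operations in expectation.

## 1 Introduction

Chubanov [6] showed that, in strongly polynomial time, one can either solve a system $Ax=b$, $\mathbf 0\le x\le\mathbf 1$, or conclude that it has no 0,1-solution. His estimate for $n$ variables is slightly above $n^6$. This paper solves the same problem deterministically in $O(nm^2\log^{12}n)$ operations, where $m$ is the number of equations. Up to the logarithmic factor, this is the cost of Gaussian elimination for $Ax=b$ alone. Within the same bound, the returned solution is at least as good as every 0,1-solution for a given linear objective. The matrix multiplication bounds of [1, 22] give two further estimates: $O(n^{2.5+\eta})$ deterministically, for each fixed $\eta>0$, and $O(n^{2.311})$ in expectation.

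The best earlier estimates known to us are also due to Chubanov. They are $O(n^4)$ without an objective [8] and $O(n^4\max\{m,\log n\})$ for linear programs having an optimal 0,1-solution [7]. Another approach is to restart an approximate solver, such as that of [14], whenever a variable is fixed, in the manner of Dadush, Natura and Végh [9]. For $m$ proportional to $n$ this leads to estimates of order $n^{\omega+1}$, where $\omega\le 9/4$ [19] is the exponent of matrix multiplication. General linear programming was recently shown by OpenAI to be strongly polynomial; see Li, Tang and Fang [18], whose improved estimate is $O(n^{50})$ for our systems.

Our algorithm computes weighted projections onto a nested sequence of convex sets and is never restarted. It fixes a variable without moving the current point, and then drives the variable to its bound gradually. Because the sets are nested, the *squared* distance covered in $k$ iterations grows only linearly with $k$. Thus few weights need to change. We locate them by a search in a binary tree, without computing the current point explicitly.

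Several ingredients are known.

- Fixing a variable from an estimate of its slack is the principle of [6].
- Lazy changes of weights go back to Karmarkar [15], a sliding objective bound is used by Renegar [20], and proportional reduction of residuals is standard in infeasible interior-point methods [16].
- One potential is carried across reductions of the dimension by Dadush, Végh and Zambelli [10]. Ene and Nguyen [12] do this with a barrier, for submodular minimization, and their argument is the closest to our bound on the number of iterations.
- Dyadic update schedules and the detection of large changes appear in [17, 3], and a tree of Gram matrices is used for sampling in [13].
- The versions with fast matrix multiplication use the data structures of [21, 4] and the sketch of [5].

Section 2 states the task and introduces weighted projections. Section 3 constructs a single step. Section 4 presents the algorithm and bounds the number of its iterations. Section 5 implements the iterations and proves the estimates of the running time.

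## 2 Systems with bounded variables

Let $A$ be an integer $m\times n$ matrix of rank $m\ge1$, where $n\ge 2$. Let $b$ be an integer column vector and $c$ an integer row vector. Put

$$P=\{x\mid Ax=b,\ \mathbf 0\le x\le \mathbf 1\}.$$

Time is the number of arithmetic operations and comparisons on rational numbers. A strongly polynomial algorithm must also keep the sizes of these numbers, in lowest terms, polynomial in the size of the input. We use the fact that the size of the inverse of a rational matrix is polynomial in the size of the matrix [11]. The notation $\tilde O$ hides powers of $\log n$.

### 2.1 Task

Given $(A,b,c)$, we have to do one of the following:

(i) find $x^*\in P$ such that $cx^*\le cx$ for every 0,1-solution $x$;

(ii) decide correctly that there is no 0,1-solution.

For $c=\mathbf 0$ this is the problem of Theorem 5.1 in [6].

Let $N=2n$, and let $L$ be the least positive integer with $2^L\ge 5N(10L)^9$. Then $L=O(\log n)$ and $2^L=\tilde O(n)$. Define

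$$\delta=(10L)^{-4},\quad \varepsilon=6L\delta,\quad \gamma=\frac{\delta^2}{10},\quad \sigma=\frac{\delta}{N},\quad \mu=\frac{\delta\sigma}{2},\quad F_{\max}=\frac{2N}{\sigma^2}.$$

The number $\frac12$ is a multiple of $\mu$, and substitution gives

$$\varepsilon\le10^{-3},\qquad 4L\varepsilon^3\le\gamma,\qquad 2\varepsilon^2\sqrt{2L}\le\frac{\delta}{10},\qquad \ln\frac2\sigma\le L. \tag{2.1}$$

### 2.2 Weighted projections

The variable $x_j$ has two *slacks*, $y_j(x)=x_j$ and $y_{n+j}(x)=1-x_j$. A *reference vector* is a vector $u\in\mathbb R^N$ whose components are multiples of $\mu$, are at least $\sigma/2$, and satisfy $u_j+u_{n+j}=1$. For such a vector let

$$F_u(x)=\frac12\sum_{i=1}^N\left(\frac{y_i(x)}{u_i}-2\right)^2 .$$

This is a strictly convex quadratic function, bounded by $F_{\max}$ on the unit cube. Its minimizer over a convex set will be called the *projection* onto that set.

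Let $Z$ be a set of slack indices, and write $z_i=y_i(x)/u_i$. We call $x$ *balanced* with respect to $(u,Z)$ if

$$|z_i-1|\le\varepsilon\ \ (i\notin Z),\qquad 0\le z_i\le1\ \ (i\in Z).$$

A balanced point lies in the unit cube and has $F_u(x)\le 2N$.

**Proposition 2.1** *Let $x$ be balanced and be the projection onto a convex set $K$. Then every $x'\in K\cap[0,1]^n$ satisfies $y_i(x')\le 2Ny_i(x)$ for all $i\notin Z$.*

**Proof.** The optimality condition $\nabla F_u(x)(x'-x)\ge0$ reads

$$\sum_i(2-z_i)\frac{y_i(x')}{u_i}\le\sum_i z_i(2-z_i).$$

The right-hand side is at most $N$, and all terms on the left are nonnegative. For $i\notin Z$ we have $(2-z_i)/u_i=z_i(2-z_i)/y_i(x)\ge 1/(2y_i(x))$. ∎

### 2.3 Changing a weight

For scalars $u>0$ and $y$, put

$$q_u(y)=\frac12\left(\frac yu-2\right)^2-\ln u .$$

This function occurs only in the analysis.

**Proposition 2.2** *Let $\Delta=q_{\bar u}(\bar y)-q_u(y)-q_u'(y)(\bar y-y)$.*

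*1) If $|y/u-1|\le\varepsilon$, then $|q_u(y)-\frac12+\ln y|\le\varepsilon^3/2$, and $q_u'(y)=-\nu/y$ with $1-\varepsilon^2\le\nu\le1$.*

*2) If $\bar u\le u$, then $\Delta\ge\frac12\big((\bar y-y)/u\big)^2$.*

*3) If $|y/u-1|\le\varepsilon$ and $|\bar y/\bar u-1|\le\varepsilon$, then $\Delta\ge-2\varepsilon^3$.*

**Proof.** 1) Let $z=y/u$. The expression $q_u(y)-\frac12+\ln y$ equals $\frac12(z-2)^2-\frac12+\ln z$. It vanishes at $z=1$ and has derivative $(z-1)^2/z$, which gives the first claim. The second holds with $\nu=1-(z-1)^2$.

2) We have $\partial q_u(y)/\partial u=-(y/u-1)^2/u\le0$ for all $y$. Hence $q_{\bar u}(\bar y)\ge q_u(\bar y)$, and it remains to expand the quadratic $q_u$ at $y$.

3) Let $\kappa=\bar y/y$. Part 1 gives $\Delta\ge\nu(\kappa-1)-\ln\kappa-\varepsilon^3$. The minimum of $\nu(\kappa-1)-\ln\kappa$ over $\kappa>0$ is $1-\nu+\ln\nu\ge-(1-\nu)^2\ge-\varepsilon^4$. ∎

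## 3 Parametrization

The algorithm keeps a set $Z$ of slacks that must vanish and a bound $\zeta$ on the objective. They define

$$V=\{x\mid Ax=b,\ y_i(x)=0\ (i\in Z)\},\qquad H=\{x\in V\mid cx\le\zeta\}.$$

The current point $\bar x$ need not belong to $H$. In this section $u$ does not change, and $f=F_u(\bar x)\le 2N$. We look for a new point $x'$ with

$$f+\gamma\le F_u(x')\le f+2\gamma. \tag{3.1}$$

### 3.1 Parameterized sets

Suppose that $H\neq\emptyset$. For $0\le\theta\le1$ define

$$S(\theta)=\theta\bar x+(1-\theta)H,\qquad \varphi(\theta)=\min\{F_u(x)\mid x\in S(\theta)\}.$$

**Proposition 3.1** *Let $f+\gamma\le\varphi(0)\le F_{\max}$. With $O(L)$ evaluations of $\varphi$ one finds a number $\theta\in[0,1)$ of $O(L)$ binary digits such that the projection $x'$ onto $S(\theta)$ satisfies (3.1). The point $x'$ is also the projection onto $\operatorname{conv}(H\cup\{x'\})$.*

**Proof.** A convex combination of points of $S(\theta_1)$ and $S(\theta_2)$ lies in $S(\theta)$, where $\theta$ is the same combination of $\theta_1$ and $\theta_2$. So $\varphi$ is convex, and $\varphi(1)=f$.

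The function $\sqrt{F_u}$ is the norm of an affine mapping. By the triangle inequality,

$$\sqrt{\varphi(\theta)}\ge(1-\theta)\sqrt{\varphi(0)}-\theta\sqrt f\ge(1-2\theta)\sqrt{\varphi(0)} .$$

Thus the right derivative of $\varphi$ at $0$ is at least $-4F_{\max}$. Convexity now gives $\varphi(\theta_1)-\varphi(\theta_2)\le4F_{\max}(\theta_2-\theta_1)$ whenever $\theta_1<\theta_2$.

Bisect $[0,1]$, keeping an interval $[\theta_1,\theta_2]$ with $\varphi(\theta_1)\ge f+\gamma>\varphi(\theta_2)$. After $O(L)$ halvings its length is at most $\gamma/(4F_{\max})$. Then $\theta=\theta_1$ gives (3.1).

Every point of $\operatorname{conv}(H\cup\{x'\})$ lies in some $S(\theta')$ with $\theta'\le\theta$. Since $\varphi$ is convex and $\varphi(\theta)>\varphi(1)$, we have $\varphi(\theta')\ge\varphi(\theta)$. ∎

### 3.2 Explicit formulas

We describe a nonempty $V$ by independent equations $Ax=b$ and $x_j=v_j$ for $j\in J$, where $v_j\in\{0,1\}$. For $j\in J$ put $w_j=0$. For $j\notin J$ put

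$$w_j=(u_j^{-2}+u_{n+j}^{-2})^{-1}\in[\sigma^2/8,\,1],$$

and let $v_j$ minimize the sum of the two terms of $F_u$ containing $x_j$. That sum is $(x_j-v_j)^2/(2w_j)$ plus a constant.

The residuals of $\bar x$ are stored with a common factor $\rho>0$:

$$A\bar x-b=\rho r,\qquad \bar x_j-v_j=\rho v'_j\ \ (j\in J),\qquad v_j'=0\ \ (j\notin J).$$

Let $W=\operatorname{diag}(w)$. The columns of $A$ outside $J$ have rank $m$, so we may define

$$A^+=WA^T(AWA^T)^{-1},\qquad \Pi=W-A^+AW,$$

$$p=v+A^+(b-Av),\qquad p'=v'+A^+(r-Av'),\qquad g=\Pi c^T .$$

The point $p$ is the projection onto $V$. We have $\Pi=W^{1/2}\Pi_0W^{1/2}$, where $\Pi_0$ is the orthogonal projector onto the kernel of $AW^{1/2}$. Hence $\Pi$ is positive semidefinite, its range is the linear space parallel to $V$, and

$$cg=\sum_{j\notin J}g_j^2/w_j .$$

In particular, $cx$ is constant on $V$ if and only if $cg=0$. The set $H$ is empty if and only if $cg=0$ and $cp>\zeta$.

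For $\theta<1$, the set $S(\theta)$ is given by $Ax=b+\theta\rho r$, by $x_j=v_j+\theta\rho v_j'$ for $j\in J$, and by $cx\le\theta c\bar x+(1-\theta)\zeta$. The optimality conditions show that the projection onto it is

$$x'=p+\theta\rho p'-\lambda g,\qquad \lambda=\max\left\{0,\ \frac{cp+\theta\rho cp'-\theta c\bar x-(1-\theta)\zeta}{cg}\right\}, \tag{3.2}$$

with $\lambda=0$ if $cg=0$.

Let $\hat A$ be $A$ with the row $c$ appended. For every $\lambda$, the point $x'=p+\theta\rho p'-\lambda g$ satisfies

$$x'=v+\theta\rho v'+W\hat A^T\xi,\qquad F_u(x')=F_u(v+\theta\rho v')+\tfrac12\,\xi^T\hat AW\hat A^T\xi, \tag{3.3}$$

where $\xi=(\pi;-\lambda)$ and $\pi=(AWA^T)^{-1}\big(b-Av+\theta\rho(r-Av')+\lambda AWc^T\big)$.

**Updating the representation.** Initially $\rho=1$. When $x'$ replaces $\bar x$, we multiply $\rho$ by $\theta$. If $\theta=0$, we instead clear the nonzero entries of $r$ and $v'$ and set $\rho=1$.

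To add an equation $x_j=a$, where $a\in\{0,1\}$, we inspect $\Pi_{jj}$.

- If $\Pi_{jj}=0$, then $x_j=p_j$ throughout $V$. The equation is redundant if $p_j=a$ and makes $V$ empty otherwise.
- If $\Pi_{jj}>0$, the equation is independent of the others. We add $j$ to $J$ and set $w_j=0$, $v_j=a$, $v_j'=(\bar x_j-a)/\rho$.

Each entry of $r$ and $v'$ therefore changes at most twice in the whole computation.

### 3.3 The case when the objective bound is lowered

Suppose that $cg>0$. To avoid square roots, we measure $g$ by a linear function. A row vector $h\in\{0,\pm1\}^n$ is a *probe* if

$$(hg)^2\ge\frac{\sigma^2}{16n}\,cg .$$

Since $\|g\|^2\ge\sigma^2cg/8$, the unit vector selecting a component of $g$ of largest absolute value is a probe.

**Proposition 3.2** *Let $\varphi(0)<f+\gamma$ and $cg>0$, and let $h$ be a probe. Given $f$, $F_u(p)$, $cg$ and $hg$, one finds in $O(L)$ operations a number $\tau>0$ of $O(L)$ binary digits such that $x'=p-\tau g/|hg|$ satisfies (3.1). Moreover, $cx'<\zeta$, and $x'$ is the projection onto $\{x\in V\mid cx\le cx'\}$.*

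**Proof.** We have

$$F_u(x')=F_u(p)+\frac{\tau^2}{2}\cdot\frac{cg}{(hg)^2},\qquad \frac1n\le\frac{cg}{(hg)^2}\le\frac{16n}{\sigma^2},$$

where the lower bound follows from $(hg)^2\le n\|g\|^2\le n\,cg$. The value of $F_u(x')$ is below $f+\gamma$ at $\tau=0$ and is at least $9N$ at $\tau=3N$. Its derivative on this interval is at most $2^{O(L)}$. So bisection gives (3.1) in $O(L)$ steps.

By the optimality conditions, $x'$ is the stated projection. If $cx'\ge\zeta$, the set in question would contain $H$, which contradicts $F_u(x')>\varphi(0)$. ∎

Such a step counts as a step with $\theta=0$.

## 4 Projection algorithm

### 4.1 Description

A variable is *fixed* if the index of one of its slacks belongs to $Z$. The reference vector changes only through the following procedure.

**Procedure 4.1** REFRESH

**Input:** A variable $j$ which is not fixed.

Let $y_i$ be the smaller of its two slacks at the current point.
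Set $u_i:=\mu\lceil y_i/\mu\rceil$, and set the reference value of the other slack to $1-u_i$.
**if** $u_i\le\sigma$ **then** add $i$ to $Z$.

The rounding takes $O(L)$ operations by binary search.

Let $x^t$, $u^t$, $Z_t$ and $H_t$ be the values at the end of iteration $t$. A *block* of level $l$ is a set of iterations $(s,s+k]$, where $k=2^l$ divides $s$. If a variable $j$ is not refreshed in the block, its *displacement* in the block is

$$d_j=(x_j^{s+k}-x_j^s)^2\,(u_j^{-2}+u_{n+j}^{-2}),$$

with $u=u^s$. Such a variable is *heavy* if it is not fixed and $d_j>\delta^2$. The heavy variables of a block are refreshed, one at a time, during the next block of the same level.

**Algorithm 4.1** PROJECTION ALGORITHM

**Input:** $(A,b,c)$.

**Output:** Either $x^*$ with (i) or the decision (ii).

Set $x:=\frac12\mathbf 1$, $u:=\frac12\mathbf 1$, $Z:=\emptyset$, $\zeta:=\sum_j|c_j|$. Let the lists $Q_1,\dots,Q_{L-1}$ be empty. Repeat the following steps for $t=1,2,\dots$

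**1.** Take one variable out of each nonempty list. Apply REFRESH once to each of these variables which is not fixed.

**2.** Set $\bar x:=x$ and $f:=F_u(x)$. **if** $H=\emptyset$ or $\varphi(0)>F_{\max}$ **then** return the last recorded point, or "NO 0,1-SOLUTIONS" if no point has been recorded.

**3.** Take the first applicable branch.

- **if** $\varphi(0)\ge f+\gamma$ **then** set $x:=x'$ by Proposition 3.1.
- **if** $cg=0$ **then** set $x:=p$ and return $x$.
- **otherwise** set $x:=x'$ by Proposition 3.2, set $\zeta:=cx$, and record $x$.

**4.** For each $l\in\{1,\dots,L-1\}$ such that $2^l$ divides $t$, let $Q_l$ be the list of heavy variables of the block $(t-2^l,t]$.

An iteration is *complete* if it reaches step 4. We put $K_t=\operatorname{conv}(H_t\cup\{x^t\})$ and $y^t=y(x^t)$. Saying that $x^t$ is balanced refers to $(u^t,Z_t)$.

### 4.2 Correctness

The first lemma does not depend on the contents of the lists.

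**Lemma 4.1** *Suppose that $x^0,\dots,x^{t-1}$ are balanced and iteration $t$ is started.*

*1) The vector $u^t$ is a reference vector, and $u^t_i\le\sigma$ exactly for $i\in Z_t$. Both slacks of a variable refreshed in iteration $t$ satisfy $|y_i^{t-1}/u^t_i-1|\le\delta$.*

*2) Throughout iteration $t$, the set $H$ contains every 0,1-solution with $cx\le\zeta$.*

*3) If $x^t$ is produced, then it is the projection onto $K_t$, and $K_t\subseteq K_{t-1}$.*

*Consequently, if the algorithm stops and all points it has produced are balanced, its answer is correct.*

**Proof.** We use induction. Initially $x^0$ minimizes $F_{u^0}$ over $\mathbb R^n$, and $H_0$ contains all 0,1-solutions.

1) The slacks of a variable that is not fixed are at least $(1-\varepsilon)\sigma\ge\sigma/2$. REFRESH rounds the smaller one upward to a value not exceeding $\frac12$. Both new reference values are thus at least $\sigma/2$, and the relative errors are at most $\mu/(\sigma/2)=\delta$. In particular $f\le2N$, as Section 3 requires.

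2) Suppose that $i$ enters $Z$, so that $y_i^{t-1}\le\sigma$. Apply Proposition 2.1 to $x^{t-1}$, $u^{t-1}$ and $K_{t-1}$. Every 0,1-solution in $H_{t-1}$ has $y_i\le2N\sigma<1$, and hence $y_i=0$. Lowering $\zeta$ also preserves the statement.

3) The first claim follows from Propositions 3.1 and 3.2; in the branch $cg=0$ we have $K_t=V$. The inclusion holds because $H_t\subseteq H_{t-1}$ and $x^t\in K_{t-1}$.

Now consider the answer. A stop at step 2 means that $H$ misses the unit cube, so all 0,1-solutions have $cx>\zeta$. If nothing has been recorded, $\zeta$ has its initial value and there are no such solutions. Otherwise the last recorded point is balanced, satisfies $Ax=b$, and has value $\zeta$. It therefore satisfies (i).

At a stop in step 3, the point $p$ belongs to $P$ and $cp\le\zeta$. A 0,1-solution either has $cx>\zeta$, or lies in $V$ and has $cx=cp$. ∎

### 4.3 Number of iterations

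We estimate the movement first in one iteration and then in a block.

**Lemma 4.2** *If $x^0,\dots,x^{t-1}$ are balanced and $x^t$ is produced, then $|y_i^t-y_i^{t-1}|\le\delta u_i^t$ for all $i$.*

**Proof.** Let $a_i=(y_i^t-y_i^{t-1})/u_i^t$. In every branch of step 3,

$$2\gamma\ge F_{u^t}(x^t)-F_{u^t}(x^{t-1})=\tfrac12\|a\|^2+\sum_iq'_{u_i^t}(y_i^{t-1})(y_i^t-y_i^{t-1}).$$

With $u^{t-1}$ in place of $u^t$, the last sum would be nonnegative, because $x^{t-1}$ is the projection onto $K_{t-1}$ and $x^t\in K_{t-1}$. At most $2L$ derivatives are affected by this replacement. By part 1 of Proposition 2.2, each changes by at most $\varepsilon^2/y_i^{t-1}\le2\varepsilon^2/u_i^t$. The Cauchy-Schwarz inequality and (2.1) give

$$\frac{\delta^2}{5}=2\gamma\ge\frac12\|a\|^2-\frac{\delta}{10}\|a\|,$$

which implies $\|a\|\le\delta$. ∎

**Lemma 4.3** *Let iterations $1,\dots,t$ be complete and let $x^0,\dots,x^t$ be balanced. Then $t\le4N(10L)^9$. In every block of length $k$ contained in $(0,t]$,*

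$$\sum_{j\text{ not refreshed in the block}}d_j\le\delta^2k. \tag{4.1}$$

*In particular, such a block has fewer than $k$ heavy variables.*

**Proof.** Consider the potential

$$\Phi_s=\sum_iq_{u^s_i}(y_i^s)=F_{u^s}(x^s)-\sum_i\ln u_i^s .$$

It satisfies $0\le\Phi_s\le2N+N\ln(2/\sigma)\le2NL$. By part 1 of Proposition 2.2, step 1 changes it by at most $2L\varepsilon^3\le\gamma/2$ in absolute value. Step 3 increases it according to (3.1). Hence

$$\gamma/2\le\Phi_s-\Phi_{s-1}\le5\gamma/2,$$

and $t\le4NL/\gamma=4N(10L)^9$.

Take a block $(s,s+k]$. Let $\Delta_i$ be the quantity of Proposition 2.2 for $(u,y)=(u_i^s,y_i^s)$ and $(\bar u,\bar y)=(u_i^{s+k},y_i^{s+k})$. Since $x^{s+k}\in K_s$, the optimality condition at $x^s$ gives

$$\sum_i\Delta_i\le\Phi_{s+k}-\Phi_s\le\tfrac52\gamma k .$$

By part 2 of the proposition, a variable not refreshed in the block contributes at least $d_j/2$ to this sum.

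At most $2Lk$ slacks remain. They belong to variables that were not fixed at time $s$. If such a slack $i$ belongs to $Z_{s+k}$, then $u_i^{s+k}\le\sigma<u_i^s$, and $\Delta_i\ge0$ by part 2. Otherwise $\Delta_i\ge-2\varepsilon^3$ by part 3. Therefore

$$\tfrac12\sum_jd_j\le\tfrac52\gamma k+4L\varepsilon^3k\le\tfrac72\gamma k,$$

and (4.1) follows from $7\gamma\le\delta^2$. ∎

**Theorem 4.1** *All points produced by the* PROJECTION ALGORITHM *are balanced. The algorithm solves the task in fewer than $2^L=O(n\log^9n)$ iterations.*

**Proof.** The point $x^0$ is balanced. Assume that $x^0,\dots,x^{t-1}$ are balanced and that iteration $t$ is started. Then $t<2^L$ by Lemma 4.3. Suppose that $x^t$ is produced, and write $u=u^t$.

*Fixed variables.* Let $i\in Z_t$. We have $0\le y_i^{t-1}\le u_i$, either by the assumption or by the upward rounding in REFRESH. Since $y_i$ vanishes on $V$, we get $y_i^t=\theta y_i^{t-1}\in[0,u_i]$. For the other slack of this variable,

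$$1\le\frac{1-y_i^t}{1-u_i}\le\frac1{1-\sigma}\le1+\varepsilon .$$

*Other variables.* Let $i$ be a slack of a variable $j$ that is not fixed. Let $t_0\le t$ be the last iteration in which $j$ was refreshed, with $t_0=1$ if there is none. Lemmas 4.1 and 4.2 give $|y_i^{t_0}-u_i|\le2\delta u_i$.

Call a block $(s,s+k]\subseteq(t_0,t]$ *admissible* if $k=1$ or $s+2k\le t$. Over an admissible block, $y_i$ changes by at most $\delta u_i$. For $k=1$ this is Lemma 4.2. For $k>1$, a larger change would make $j$ heavy. It would then enter a list of fewer than $k$ variables and be refreshed in $(s+k,s+2k]$, contrary to the choice of $t_0$.

Any two blocks are nested or disjoint, so the maximal admissible blocks partition $(t_0,t]$. Let $(s,s+k]$ be one of them. The block of length $2k$ containing it is not admissible. Hence either $t_0\le s<t_0+k$ or $t-3k<s+k\le t$. As $k$ divides $s$, this leaves at most four blocks of each level $0,\dots,L-1$. We conclude that

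$$|y_i^t-u_i|\le(4L+2)\delta u_i\le\varepsilon u_i .$$

So $x^t$ is balanced. Lemmas 4.1 and 4.3 complete the proof. ∎

### 4.4 Sizes of the numbers

**Lemma 4.4** *Consider a run of at most $2^L$ iterations in which $u$ is always a reference vector. The points $x^t$ and the quantities in (3.2) and (3.3) have sizes polynomial in the size of the input.*

**Proof.** The components of $w$ and $v$, and the numbers $\theta$ and $\tau$, have size $O(L)$. Hence the sizes of $A^+$, $\Pi$, $p$ and $g$ are bounded by one polynomial for all iterations. The same holds for $\zeta$, which is either $\sum_j|c_j|$ or the value of $cp-\tau\,cg/|hg|$ at some iteration.

The vectors $\rho r$ and $\rho v'$ are affine functions of $\bar x$. By (3.2) and Proposition 3.2, $x^t$ is thus the image of $x^{t-1}$ under an affine mapping whose size obeys a polynomial bound independent of $t$. Clearing the denominators of each mapping shows that a composition of $2^L=\tilde O(n)$ of them has polynomial size.

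Finally, $\rho$ is a product of at most $2^L$ values of $\theta$. The remaining quantities are obtained from those above by the formulas of Subsection 3.2. ∎

## 5 Strongly polynomial algorithms

Writing down $x^t$ in every iteration would already take $n$ operations per iteration. We therefore keep it in the implicit form of Subsection 3.2. The components needed at step 1 are read before any data are changed.

### 5.1 Implementation by elementary linear algebra

**Theorem 5.1** *Let $A$ be an integer $m\times n$ matrix of rank $m$, and let $b$ and $c$ be integer vectors. A deterministic strongly polynomial algorithm either finds $x^*\in P$ with $cx^*\le cx$ for all 0,1-solutions $x$, or correctly decides that there are no 0,1-solutions, in time $O(nm^2\log^{12}n)$.*

**Proof.** Take a binary tree of height $\lceil\log_2n\rceil$ whose leaves are the variables. At a node with leaf set $I$, store

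$$G_I=\sum_{j\in I}w_j\hat A_j\hat A_j^T,$$

where $\hat A_j$ is column $j$ of $\hat A$. The root holds $\hat AW\hat A^T$. Store also $(AWA^T)^{-1}$, $\hat Av$, $\hat Av'$, the values of $cx$ and $F_u(x)$ at the current point, and the coefficients of the quadratic polynomial $a\mapsto F_u(v+av')$.

The initialization takes $O(nm^2)$ operations. A change of the data of one variable takes $O(m^2L)$ operations, since it affects one path of the tree and the inverse is updated by the Sherman-Morrison formula.

*Steps 1–3.* By Subsection 3.2, the stored data give $\xi$, $F_u(x')$, $cp$, $cp'$, $cg$, $\Pi_{jj}$, or one component of $x'$ or $p$ in $O(m^2)$ operations.

To find a probe, write $g=W\hat A^T\xi'$, where $\xi'=(-(AWA^T)^{-1}AWc^T;1)$. Then $\xi'^TG_I\xi'$ is the sum of $g_j^2/w_j$ over $j\in I\setminus J$. Descend from the root, always choosing the child with the larger sum. The leaf reached has $g_j^2/w_j\ge cg/(2n)$, so its unit vector is a probe.

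Thus steps 1–3 cost $O(m^2L^2)$ per iteration. Clearing $r$ and $v'$ adds $O(nm^2L)$ in total.

*Step 4.* Let $\xi^s$ be the vector representing $x^s$ in (3.3), with $\xi^0=\mathbf 0$. We keep these vectors. For a block $(s,s+k]$, put $\xi''=\xi^{s+k}-\xi^s$. Temporarily delete from the tree the terms of the at most $Lk$ variables refreshed in the block. For each remaining $j\notin J$, the numbers $v_j$ and $w_j$ are constant over the block and $v_j'=0$. Therefore (3.3) gives

$$d_j=w_j(\hat A_j^T\xi'')^2 .$$

So $\xi''^TG_I\xi''$ is the total displacement of these variables in $I$, and it can be evaluated in $O(m^2)$ operations.

Search the tree from the root, entering only the nodes where this value exceeds $\delta^2$. Every heavy variable is reached, and every leaf reached is either heavy or fixed. By (4.1), fewer than $k$ nodes are entered at each depth. The search thus costs $O(km^2L)$. Deleting and restoring the terms costs $O(km^2L^2)$.

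Summing over the levels gives $O(m^2L^3)$ operations per iteration on average. By Theorem 4.1, the total is $O(nm^2L^{12})$.

A point is recorded by noting the number of its iteration. At the end, the output is computed from (3.3) and a log of the changes of $v$ and $w$. All stored numbers are quantities of Lemma 4.4, sums of products of boundedly many such quantities, or entries of $(AWA^T)^{-1}$. Their sizes are therefore polynomial. ∎

### 5.2 Implementation by fast matrix multiplication

Let $\omega(\alpha_1,\alpha_2,\alpha_3)$ be the exponent of multiplying a $D^{\alpha_1}\times D^{\alpha_2}$ matrix by a $D^{\alpha_2}\times D^{\alpha_3}$ matrix over the rationals. It is symmetric in its arguments. The preprints [1, 22], which extend [19], prove that, for positive arguments,

$$\omega(\alpha_1,\alpha_2,\alpha_3)\le\frac{(\alpha_1\alpha_2+\alpha_2\alpha_3+\alpha_3\alpha_1)^2}{4\alpha_1\alpha_2\alpha_3}. \tag{5.1}$$

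The next lemma is an amortized form of the data structure of van den Brand, Nanongkai and Saranurak [4]. We prove it because we also need delayed columns and a bound on the sizes.

**Lemma 5.1** *Fix $0\le\alpha\le\beta\le1$ and $\eta>0$, and let*

$$\chi=\max\{\alpha+\beta,\ \omega(1,\alpha,\beta)-\alpha,\ \omega(1,1,\beta)-\beta\}.$$

*Let a rational $D\times D$ matrix $M$ remain nonsingular while its entries change. A sequence of $\tilde O(D)$ requests of the following kinds can be served in $O(D^{1+\chi+\eta})$ operations: change an entry of $M$; read an entry of $M^{-1}$; order a column of the current $M^{-1}$.*

*Entries are returned at once. Columns are returned by the end of the sequence, or at once for $O(D^{1+\beta})$ additional operations each. All sizes are polynomial in $D$ and in the sizes of the entries of $M$.*

**Proof.** The initial inverse is computed as $(M^TM)^{-1}M^T$ by block elimination. This is within the bound because $\omega(1,1,1)\le\omega(1,1,\beta)+1-\beta$.

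Divide the requests into long phases of length $k_2=\Theta(D^\beta)$, and these into short phases of length $k_1=\Theta(D^\alpha)$. Let $M_0$ and $M_1$ be the matrices at the start of the current long and short phase, with inverses $X_0$ and $X_1$. Write $M=M_1+BC^T$. Here a change of the entry $(i,j)$ in the short phase contributes a multiple of the unit vector $e_i$ to $B$ and the column $e_j$ to $C$. Then

$$X_1=X_0-X_0(M_1-M_0)X_1, \tag{5.2}$$

$$M^{-1}=X_1-X_1B\,T^{-1}C^TX_1,\qquad T=I+C^TX_1B. \tag{5.3}$$

The matrix $T$ is nonsingular because $\det M=\det M_1\det T$. Call $j$ *marked* if column $j$ of $M$ has been changed in the long phase. We store $X_0$, $T$, $T^{-1}$, and the rows of $X_1$ whose indices were marked before the short phase.

*Single requests.* By (5.2), an entry of $X_1$ costs $O(k_2)$. A change appends a row and a column to $T$. This needs $O(k_1)$ entries of $X_1$ and $O(k_1^2)$ operations to update $T^{-1}$. Reading an entry by (5.3) has the same cost, $O(k_1k_2)$.

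*Ends of phases.* After a short phase, compute $C^TX_1$ by (5.2) and then the marked rows of $M^{-1}$ by (5.3). This takes a constant number of matrix products with dimensions at most $k_1,k_2,D$. After a long phase, (5.2) gives the whole inverse by a product with dimensions $D,k_2,D$. Multiplying these costs by the numbers of phases gives the stated bound.

*Columns.* We have $M^{-1}e_j=X_0\big(e_j-(M-M_0)M^{-1}e_j\big)$. The vector in parentheses depends only on the marked components of $M^{-1}e_j$. These follow from (5.3) in $O(k_1k_2)$ operations, since a marked row of $X_1B$ can be read from a stored row or from $T$. The vectors in parentheses arising in one long phase have a joint support of size at most $2k_2$. We multiply them by $X_0$ either together at the end of the phase, or individually at cost $O(Dk_2)$.

The stored matrices and the Schur complements of the initial elimination have polynomial size. A fixed bilinear multiplication scheme, applied recursively, increases sizes only polynomially. ∎

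**Theorem 5.2** *With the bound (5.1), the task of Theorem 5.1 can be solved, on numbers of polynomial size,*

*1) deterministically in time $O(n^{2.5+\eta})$, for each fixed $\eta>0$;*

*2) by a randomized algorithm, whose answer is always correct, in expected time $O(n^{2.311})$.*

**Proof.** Put

$$\Gamma=\begin{pmatrix}I&-W&0\\0&I&-A^T\\A&0&0\end{pmatrix},\qquad E=\begin{pmatrix}v&v'&0\\0&0&c^T\\b&r&0\end{pmatrix}.$$

The matrix $\Gamma$ is nonsingular whenever $AWA^T$ is. The block $(1,2)$ of $\Gamma^{-1}$ is $\Pi$, and the first $n$ rows of $\Gamma^{-1}E$ form $Y=(p,p',g)$.

Write the vector of ratios $y_i(x)/u_i$ as $z=z_0+\Lambda x$. Steps 1–3 need entries of $\Pi$, $Y$ and $cY$. To evaluate $F_u$ they also need $Y^T\Lambda^T\Lambda Y$, $(z_0-2\cdot\mathbf 1)^T\Lambda Y$ and $\|z_0-2\cdot\mathbf 1\|^2$. Each of these is a product of boundedly many matrices and inverses. The factors undergo $\tilde O(n)$ changes of entries in the whole run.

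As in [2], a product $\Gamma_0^{-1}E_1\Gamma_1^{-1}\cdots E_k\Gamma_k^{-1}$ is the upper right block of the inverse of the block bidiagonal matrix with diagonal $\Gamma_0,\dots,\Gamma_k$ and superdiagonal $-E_1,\dots,-E_k$. In our products each $\Gamma_i$ is $\Gamma$, $\Gamma^T$ or an identity matrix. The bidiagonal matrix therefore stays nonsingular after each single change, and Lemma 5.1 applies.

1\) Take $\alpha=0$ and $\beta=\frac12$, so that $\chi=\frac32$ by (5.1). In each iteration obtain the three columns of $Y$ at once. Then $g$ and $x^t$ are explicit, and a probe and the heavy variables are found by inspection.

2\) Take $\alpha=0.503$ and $\beta=0.807$. By (5.1), the three terms defining $\chi$ are at most $1.31$, $1.3105$ and $1.3098$. It is enough to carry out the run with $\tilde O(n)$ requests on matrices of order $\tilde O(n)$ and $\tilde O(n^2)$ other operations.

*Probes.* For each $t<2^L$, draw in advance $O(L)$ independent random vectors $h\in\{\pm1\}^n$, to be used in iteration $t$ only. Maintain the product of the matrix of these vectors with $Y$. For a given $g$, we have $\mathbb E(hg)^2=\|g\|^2$ and $\mathbb E(hg)^4\le3\|g\|^4$. By the Paley-Zygmund inequality, $(hg)^2\ge\|g\|^2/2$ with probability at least $1/12$. In that case $h$ is a probe. We use the first vector that passes the test in the definition of a probe.

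*Heavy variables.* For a block $(s,s+k]$, let $a=z^{s+k}-z^s$. All ratios lie in $[0,2]$, so (4.1) gives

$$\|a\|^2\le\delta^2k+8Lk\le9Lk .$$

A heavy variable has a slack with $|a_i|>2\delta/3$.

We apply the sketch of [5]. For the given level, assign to each slack an independent random sign and an independent random bucket. The number of buckets is the least power of two not below $1000Lk/\delta^2$. The signed sum of $a$ over the bucket of $i$, multiplied by the sign of $i$, has mean $a_i$ and variance at most $9\delta^2/1000$. By Chebyshev's inequality, it deviates from $a_i$ by more than $\delta/4$ with probability below $1/6$. The median of $O(L)$ independent repetitions does so with probability at most $2^{-3L}$.

The sketches of all levels form a matrix $R$ with $\tilde O(n)$ rows. We maintain $R\Lambda Y$ and $Rz_0$. The estimates for one block then need $\tilde O(k)$ requests and $\tilde O(n)$ other operations.

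Call $i$ a *candidate* if its estimate exceeds $5\delta/12$ in absolute value. If all errors are at most $\delta/4$, every heavy variable has a candidate slack, and every candidate has $|a_i|>\delta/6$. There are then at most $324Lk/\delta^2$ candidates. We test each exactly by reading $x_j^{s+k}$ and $x_j^s$. For the latter, each level has its own copy of the data structure, which is brought up to date only at the ends of its blocks.

*Probability of success.* Consider the ideal run, which uses the same vectors $h$ and exact lists of heavy variables. In this run, the vector $g$ of iteration $t$ is independent of the vectors $h$ reserved for that iteration. With suitable constants, all required probes are therefore found with probability at least $3/4$.

The ideal run is also independent of $R$. It has at most $2^{2L}$ pairs of a block and a slack, so all its estimates are accurate with probability at least $3/4$. When both events occur, induction on $t$ shows that the actual run coincides with the ideal one.

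*Verification.* Abandon a run if it reaches iteration $2^L$, lacks a probe, has too many candidates in a block, or meets a slack below $\sigma/2$ in REFRESH. Every run then obeys the time bound and Lemma 4.4.

In each iteration, order the three columns of $Y$. When the run ends, these give all points $x^t$, and we check in $\tilde O(n^2)$ operations that they are balanced. If so, the answer is correct by Lemma 4.1. After an abandoned run or a failed check, we start again with new random bits. The expected number of runs is at most two. ∎

**Remark.** *Only the numerical exponents of Theorem 5.2 depend on (5.1). The earlier multiplication bounds used in [4] give $2.529$ and $2.407$ instead. We do not know whether time $n^{\omega+o(1)}$ is attainable. Our constants and powers of $\log n$ are large, and we make no claim of practical efficiency.*

### 5.3 Consequences

**Corollary 5.1** *If $\min\{cx\mid x\in P\}$ is attained at a 0,1-vector, an optimal solution, possibly fractional, can be found within each of the bounds of Theorems 5.1 and 5.2. If $P$ is nonempty and all its vertices are 0,1-vectors, an optimal 0,1-solution can be found deterministically in strongly polynomial time $O(nm^2\log^{12}n)$.*

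**Proof.** The first statement follows from (i). For the second, start from the optimal solution found, and choose a basis of $A$. Take a fractional nonbasic variable. Move it together with the basic variables, preserving $Ax=b$ and not increasing $cx$, until a moving variable reaches a bound. If that variable is basic, exchange the two in the basis.

Such a step costs $O(m^2)$ when the inverse of the basis is maintained, and it reduces the number of fractional nonbasic variables. After at most $n$ steps we have an optimal vertex. Every nonbasic variable is always at $0$, at $1$, or at its starting value, so the sizes remain polynomial. ∎

The corollary covers the programs $\min\{cx\mid Ax=b,\ x\ge\mathbf 0\}$ with an optimal 0,1-solution studied in [7], because adding $x\le\mathbf 1$ does not change their optimal value.

For an arbitrary 0,1-program, the value $cx^*$ in (i) lies between the optimal value of the linear relaxation and that of the program itself. It can therefore serve as a lower bound in branch-and-bound methods, and it is never weaker than the usual linear programming bound.
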